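# Three Evaluations Suffice for Generating Discrete Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Three Evaluations Suffice for Generating Discrete Log-Concave Distributions.** Suppose that a log-concave distribution on the integers is given by a mode $m$, the probability $p_m$, and a subprogram for the normalized probabilities. We find the smallest dominating vector that depends only on $m$ and $p_m$. Its mass is below $\pi^2/3$ and tends to $\pi^2/3$ as $p_m\to0$. We then show that an exact variate can be generated with at most three calls of the subprogram in every run, when exact computations with known functions are not counted. For monotone distributions two calls suffice, and one does not when $p_m\le1/264$.

*AMS Subject Classifications:* 65C10, 65C05.

**Drei Auswertungen genügen für diskrete log-konkave Verteilungen.** Sind ein Modus $m$ und $p_m$ bekannt, so genügen bei exakter reeller Rechnung drei Auswertungen der normierten Wahrscheinlichkeiten zur Erzeugung einer Zufallszahl. Im monotonen Fall genügen zwei, für $p_m\le1/264$ aber nicht eine.

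## 1. Introduction

Call a probability vector $(p_k)$ on the integers log-concave if its support is an interval on which the ratios $p_{k+1}/p_k$ do not increase. The binomial, Poisson and hypergeometric laws are examples. For such a vector with a mode at $m$, Devroye (1987) proved that

$$p_{m+k}\le p_m\min\left(1,e^{1-p_m|k|}\right),$$

and derived a rejection algorithm that evaluates one probability per iteration. We replace this inequality by the best possible one, and use it to bound the number of evaluations in the worst case.

| Class | Generator | Expected evaluations | Maximum |
|---|---|---|---|
| Log-concave | Devroye (1987) | $4+p_m$ | unbounded |
| Log-concave | Section 3 | $\le\pi^2/3-(\pi^2/3-2)p_m$ | unbounded |
| Log-concave | Theorem 2 | $\le3$ | $3$ |
| Monotone log-concave | Devroye (1987) | $2+p_m$ | unbounded |
| Monotone log-concave | Theorem 3 | $\le2$ | $2$ |

Throughout, $m$ and $p_m$ are given; if $p_m$ is not, add one evaluation. In Theorems 2 and 3 only evaluations of $p$ are counted. Real arithmetic, integration of known functions and sampling from known measures are free, and no claim is made about machine time. The value two is optimal for the monotone class. For the full class the optimum is two or three, and we do not decide which.

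Later universal generators are due to Hörmann (1994), who builds a dominating vector from geometric pieces, and to Hörmann and Derflinger (1996) and Leydold (2001). Sheldon (2013) treats adaptive rejection, and Chewi et al. (2021) treat unnormalized probabilities. None of these rejection methods has a worst-case count that is bounded over the class.

Bounded counts have been obtained from the acceptance-complement method of Kronmal and Peterson (1981). Greaves (2026) did this for the Poisson and binomial families. Devroye (2026) did it for all log-concave densities with known mode, using sixteen evaluations including the one at the mode. Our proof also covers densities, and reduces sixteen to four.

## 2. Sharp Bounds for Discrete Log-Concave Distributions

We put

$$\zeta=\pi^2/6=1.644934\ldots,\qquad\beta=\zeta-1,\qquad\gamma=1-1/e=0.632120\ldots.$$

A *one-sided sequence of mass $r$* is a log-concave sequence $1=g_0\ge g_1\ge\cdots\ge0$ with $\sum_{k\ge1}g_k=r$. Concavity of $\log g$ gives

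$$g_i\ge g_k^{i/k}\quad(1\le i\le k),\qquad g_i\le g_k^{i/k}\quad(i\ge k).\tag{1}$$

For $0<v<1$, define

$$K_r(v)=\left(\frac r{1-v}+\frac12\right)\log\frac1v,\qquad\text{so that}\qquad\int_0^1K_r(v)\,dv=\zeta r+\frac12 .$$

The truncated geometric sequences used below appear in Devroye (1987), where their normalizing equation is only estimated. We solve it for $k$, following the treatment of densities in Devroye (1984; 1986, Section VII.2), where $\pi^2/6$ also occurs.

**Theorem 1:**

*Let $(p_k)$ be log-concave with a mode at $m$, and let $r=1/p_m-1>0$. Put $h_k=1$ for $0\le k\le r$. For $k>r$ put $h_k=z^k$, where $z>0$ solves $z+\cdots+z^k=r$. Then*

$$p_{m+k}\le p_mh_{|k|}\quad\text{for all }k,\qquad\zeta r-1\le\sum_{k\ge1}h_k\le\zeta r+\frac12 .$$

*For each $k$, the first inequality is an equality for some log-concave distribution with the given $m$ and $p_m$.*

**Proof of Theorem 1:**

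Each of the sequences $g_k=p_{m\pm k}/p_m$ is one-sided with mass at most $r$. For any such sequence, $g_k\ge v$ implies by (1) that

$$r\ge\sum_{i=1}^kv^{i/k}=\frac{1-v}{v^{-1/k}-1}.$$

This inequality is equivalent to $v\le h_k$, and also to

$$k\le\kappa(v):=\frac{\log(1/v)}{\log(1+(1-v)/r)}.\tag{2}$$

Hence $g_k\le h_k$ and $\sum_{k\ge1}h_k=\int_0^1\lfloor\kappa(v)\rfloor\,dv$. From $1/x\le1/\log(1+x)\le1/x+1/2$ we obtain

$$\frac{r\log(1/v)}{1-v}\le\kappa(v)\le K_r(v),\tag{3}$$

and integration gives the bounds on the sum. Equality $g_k=h_k$ holds for $(1,z,\ldots,z^k,0,\ldots)$ when $k>r$, and for the sequence $(1,\ldots,1,r-\lfloor r\rfloor,0,\ldots)$ of mass $r$ when $k\le r$. ∎

We also need a bound from below.

**Lemma 1:**

*For $b\ge0$ let $\theta=b/(1+b)$, and put*

$$l_k(b)=\theta^k\min\left(1,(b+1-k)_+\right),\qquad\Lambda(b)=\sum_{k\ge1}l_k(b).$$

*Every one-sided sequence of mass at least $b$ satisfies $g_k\ge l_k(b)$ for $k\ge1$. Moreover $l(b)$ is itself one-sided, $\Lambda$ is continuous, and*

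$$\gamma(1+b)-1\le\Lambda(b)\le b.$$

**Proof of Lemma 1:**

Let $d=b+1-k>0$ and $t=g_k$. The mass condition forces $t>0$, and we may assume $t<1$. The ratio $q=g_k/g_{k-1}$ lies in $[t,t^{1/k}]$, and $g_n\le\min(1,tq^{n-k})$ for all $n$. Therefore

$$1+b\le G_i(q):=k-i+\frac{tq^{-i}}{1-q},\qquad1\le i\le k.$$

Each $G_i$ is convex, and $G_i=G_{i+1}$ at $t^{1/(i+1)}$. Comparing with the endpoints of the interval $[t^{1/i},t^{1/(i+1)}]$ that contains $q$, we find an $i\in\{1,\ldots,k\}$ with $1+b\le G_i(t^{1/i})$. (For $k=1$ we have $q=t$.) In other words,

$$t\ge\left(1-\frac1{d+i}\right)^i.$$

If $d\ge1$, the right side decreases in $i$, because $x\log(1+1/x)$ and $i/(i+d-1)$ are nondecreasing. Thus $t\ge\theta^k$. If $d<1$, Bernoulli's inequality gives

$$t\ge\left(1-\frac{1-d}{i(i+d)}\right)^i\left(\frac i{i+1}\right)^i\ge d\left(\frac k{k+1}\right)^k\ge d\theta^k.$$

Finally, with $n=\lfloor b\rfloor$,

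$$0\le b-\Lambda(b)=b\theta^n\left(1-\frac{b-n}{1+b}\right)\le be^{-\theta}\le\frac{1+b}e.$$

The other assertions are immediate from the definition. ∎

## 3. A Rejection Algorithm

From now on $m=0$, $M=1/p_0$ and $f_k=Mp_k$. Let $A$ be the histogram of $f$, with columns of unit width. Its area is $M$, and the column index of a uniform point of $A$ has the required law. One evaluation decides whether a given point lies in $A$.

On either side, measure the abscissa $x>0$ outward from the edge of column $0$, so that $(x,v)$ lies in column $\pm\lceil x\rceil$. Define the *weight* $w$ of this point by $x=K_w(v)$. Let $T(r)$ be the set of points on one side with weight at most $r$. Two facts will be used repeatedly.

**(a)** The area element is $\frac{\log(1/v)}{1-v}\,dw\,dv$. The points with $w\le0$ have area $1/2$, and those with $0<w\le r$ have area $\zeta r$.

**(b)** Apart from column $0$, the histogram of a one-sided sequence of mass at most $r$ lies in $T(r)$. This follows from (2) and (3).

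Rejection from column $0$ and two copies of $T(M-1)$ gives the following algorithm. The mixture used for $V$ is adapted from Devroye (1984).

```
r ← 1/p_m − 1
REPEAT
    With probability 1/(2ζr + 2), RETURN m.
    With probability ζr/(ζr + 1/2), generate N with P(N = n) = 1/(ζn²);
        otherwise N ← 1.
    Generate iid uniform [0,1] variates U1, U2, U3 and a random sign S.
    V ← (U1·U2)^(1/N)
    X ← S·⌈U3·K_r(V)⌉
UNTIL V·p_m < p_(m+X)
RETURN m + X
```

Given $N=n$, the density of $V$ is $n^2v^{n-1}\log(1/v)$, so $V$ has density proportional to $K_r$. The expected number of iterations is therefore

$$p_m(2\zeta r+2)=\pi^2/3-(\pi^2/3-2)p_m.$$

By Theorem 1, every dominating vector based only on $m$ and $p_m$ has mass at least $\pi^2/3-(\pi^2/3+1)p_m$. This exceeds three for $p_m\le1/15$. A worst case of three thus calls for another method.

## 4. Sampling with Two Tests

Let $B\subset A\subset C$, where $B$ and $C$ are known sets of finite area and $|A|=M$ is known. Write

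$$L=|B|>0,\qquad R=M-L,\qquad W=|C|-M,\qquad\Gamma=C\setminus B.$$

As in the acceptance-complement method, a run that finds no point of $A\setminus B$ ends with a point of $B$. We use two further kinds of information.

* A *pairing of area $Q$* is a known area-preserving bijection $\varphi:\Gamma_1\to\Gamma_2$ between disjoint subsets of $\Gamma$, each of area $Q$. We require that, for almost every $z$, the points $z$ and $\varphi(z)$ are not both in $A$. Put $\Gamma_0=\Gamma\setminus(\Gamma_1\cup\Gamma_2)$ and $E=W-Q$. Each pair has a point outside $A$, so $E\ge0$.
* An *implication set of measure $J$* is a known set $I\subset\Gamma_0\times\Gamma$ of product measure $J$ such that $(x,y)\in I$ and $x\in A$ imply $y\in A$.

Both may be empty. Our pairings exploit the fact that the two sides of the mode share a fixed mass, as does the mirror principle in Devroye (1986, Section VII.2).

**Lemma 2:**

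*A uniform point of $A$ can be generated with at most two membership tests, provided that*

$$E(W-2L)\le L(R+J/W).\tag{4}$$

*In particular, this is possible whenever $W\le2L$.*

**Proof of Lemma 2:**

We may assume $R,W>0$, since otherwise no test is needed. Note that $|\Gamma|=W+R$ and $|\Gamma_0|+W=2E+R$. Put $\alpha=1/(2E+R+J/W)$. Let $\nu$ be the sum of three measures on ordered pairs of points:

1. the pairs $(y,x)$ with $(x,y)\in(\Gamma_0\times\Gamma)\setminus I$, under $\alpha\,dx\,dy$;
2. the pairs $(y',y)$ with $(x,y)\in I$ and $y'\in\Gamma$, under $(\alpha/W)\,dx\,dy\,dy'$;
3. the pairs $(z,\varphi(z))$ with $z\in\Gamma_1$, under $\alpha W\,dz$.

The total mass is

$$|\nu|=\alpha\left(|\Gamma_0|(W+R)+JR/W+WQ\right)=R+\alpha WE,$$

so (4) says that $|\nu|\le M$. We may therefore proceed as follows.

```
With probability |ν|/M:
    Generate (Z1, Z2) with law ν/|ν|.
    IF Z1 ∈ A THEN RETURN Z1.
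    IF Z2 ∈ A THEN RETURN Z2.
RETURN a uniform point of B.
```

Fix $z\in A\setminus B$, and let $n(z)=|\{x:(x,z)\in I\}|$. The three measures contribute the following amounts to $M$ times the output density at $z$.

| Measure | As $Z_1$ | As $Z_2$ |
|---|---|---|
| 1 | $\alpha(\lvert\Gamma_0\rvert-n(z))$ | $\alpha W$ if $z\in\Gamma_0$ |
| 2 | $\alpha J/W$ | $\alpha n(z)$ |
| 3 | $\alpha W$ if $z\in\Gamma_1$ | $\alpha W$ if $z\in\Gamma_2$ |

The upper right entry holds because no $y\in C\setminus A$ has $(z,y)\in I$. The lower right entry holds because the partner of $z$ is outside $A$.

The contributions add up to $\alpha(|\Gamma_0|+J/W+W)=1$. Thus the output has density $1/M$ on $A\setminus B$. The remaining probability $L/M$ is spread uniformly over $B$. ∎

## 5. A Generator with Three Evaluations

We first prove a numerical inequality. Let $a=9/20$ and

$$\tau(R,D)=\int_0^1\min\left(\frac R{1-v},D\right)\log\frac1v\,dv.$$

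The function $\tau$ is homogeneous of degree one, nondecreasing in both arguments, and at most $\zeta R$.

**Lemma 3:**

*For $0\le u\le0.6$, put $t=e^{-u}$, $\psi=(1-t)/u$, $s=1-\psi$, and*

$$L_0=a\psi,\qquad R_0=1-L_0,\qquad E_0=\beta R_0+as,\qquad\tau_0=\tau(R_0,at/u),$$

*with limiting values at $u=0$. Then $F_0:=E_0+\tau_0-2L_0$ satisfies $E_0F_0\le L_0R_0$.*

**Proof of Lemma 3:**

We have

$$R_0=0.55+0.45s,\qquad E_0=\zeta R_0-0.55,\qquad F_0=(\zeta+2)R_0+\tau_0-2.55.$$

Since $\psi=\int_0^1e^{-ux}dx$, the function $s(u)$ is increasing and concave, with $s'\le1/2$. Let

$$y=\frac{R_0}{at/u}=\left(\frac{11}9+s\right)ue^u.$$

Because $at/u=a/u-1+R_0$, we have $y\le1$ exactly when $u\le a$.

Suppose first that $u\le a$. Splitting the integral at $v=1-y$ and expanding in powers of $1-v$ gives

$$\tau_0=R_0\left(\zeta-\sum_{n\ge1}\frac{y^n}{n^2(n+1)}\right).$$

The first four terms of the series form a convex function. Its tangent at $y=0.7$ shows that the series is at least $0.674y-0.069$.

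As a function of $s$, $y$ is a product of nonnegative increasing convex functions, and hence is convex. At $u=0.35$ we have $s=0.156251\ldots$, $y=0.684651\ldots$ and $dy/ds=7.14328\ldots$. Thus $y\ge7.14s-0.432$, and so $\tau_0\le R_0(2.006-4.81s)$. Consequently

$$E_0\le0.355+0.741s,\qquad F_0\le0.559-0.1s-2.16s^2.$$

Both bounds are positive, as $s\le0.225$. Since $L_0R_0=0.2475-0.045s-0.2025s^2$,

$$L_0R_0-E_0F_0\ge0.049-0.424s+0.638s^2+1.6s^3.$$

By $s^2\ge0.36s-0.0324$ and $s^3\ge0.12s-0.016$, this is at least $0.0027-0.0024s>0$.

Now let $a\le u\le0.6$. Then $\tau_0=at/u$ and $F_0=(\zeta+3)R_0+a/u-3.55$. The derivative $a((\zeta+3)s'-u^{-2})$ is negative, so $F_0$ is at most its value at $u=a$, which is below $0.412$. Also $0.55\le R_0<0.662$. Hence

$$E_0F_0<0.539\cdot0.412<0.223<0.662\cdot0.338\le L_0R_0.\qquad∎$$

**Theorem 2:**

*There is a generator which, given a mode $m$ and the value $p_m$ of any discrete log-concave distribution, returns an exact variate after at most three evaluations of the probabilities.*

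**Proof of Theorem 2:**

Spend the first evaluation on

$$t=f_j,\qquad j=\max\left(1,\lfloor aM+1/2\rfloor\right).$$

Always $j\ge aM-1/2$. If $M\le3$ then $j=1$, and if $M>3$ then $j\le aM+1/2$. For every possible $t$ we construct, from $M$ and $t$ alone, sets to which Lemma 2 applies.

Put $u=\log(1/t)\in[0,\infty]$, $z=t^{1/j}$ and $S=\sum_{k=0}^jz^k$. For $t<1$ put $\rho=1/(1-z)$ and $D=\sum_{k\ge j}z^k$. Then

$$S=(1-t)\rho+t,\qquad D=t\rho,\qquad j/u+1/2\le\rho\le j/u+1.\tag{5}$$

By (1), $z^k\le f_k\le1$ for $0\le k\le j$, and $f_k\le z^k$ for $k\ge j$. The mass to the left of $0$ is thus at most $M-S$. For $t<1$ it is at least $b=(M-j-D)_+$.

In Cases 1 and 2 we take $Q=J=0$ and the following sets.

* $C$ has height $1$ in columns $0,\ldots,j-1$ and height $z^k$ in columns $k\ge j$. On the left it is $T(M-S)$.
* $B$ has height $z^k$ in columns $0,\ldots,j$. On the left it is the histogram of $l(b)$.

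By (a) and Lemma 1,

$$W=j+D+\zeta(M-S)+\tfrac12-M,\qquad L=S+\Lambda(b)\ge S+\gamma(M-j-D)-1/e.\tag{6}$$

*Case 1: $M\le3$ and $u\ge0.6$.*

Here $S=1+t$ and $D=t/(1-t)\le2.3t$. Therefore

$$W=\beta(M-1)+\tfrac12+D-\zeta t<2+2t\le2L.$$

*Case 2: $M>3$ and $0.6\le u\le5$.*

The functions $n_1=\zeta+1-(\zeta+2+\gamma)t$ and $n_2=1-(1+\gamma)t$ are concave in $u$. Checking the two endpoints gives $n_1\ge0.49u$ and $n_2\ge0.17u$. By (5),

$$(\zeta+1)S-(1+\gamma)D=\rho n_1+(\zeta+1)t\ge0.49j+(\zeta+1)/2,$$

$$S-\gamma D=\rho n_2+t\ge0.17j+1/2.$$

Substitution in (6) yields

$$W-L\le0.013M+1.143j-0.45\le0.57M,\qquad L\ge0.632M-0.463j+0.13\ge0.38M.$$

We may assume $W>2L$. Then $(W-L)^2\le LM$, which is (4) for $Q=J=0$.

*Case 3: $M>3$ and $u>5$.*

By (5), $D\le e^{-5}(1+j/5)\le0.001M+0.01$. Keep $C$ as above, except that its left part is now $T(r)$ with $r=M-1$. Then

$$W=\beta M+j+D+\tfrac12-\zeta\le1.096M-0.6.$$

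Lemma 1 gives $1+\Lambda(b)\ge\gamma(1+b)\ge0.347M>1$. Choose $b'\le b$ such that $\Lambda:=\Lambda(b')=0.347M-1$. Let $B$ consist of column $0$ and, on the left, the histogram of $l(b')$. Thus

$$L=0.347M,\qquad R=r-\Lambda=0.653M.$$

By (b), all left points of $B$ have weight at most $\Lambda$.

Let $\Gamma_1$ consist of the points of positive weight in columns $1,\ldots,j-1$. Pair the right point with coordinates $(w,v)$ with the left point $(r-w,v)$. This preserves area by (a). A point of $\Gamma_1$ has $w\le x\le j-1$, so its partner has weight in $(\Lambda,r)$ and lies in $\Gamma$.

The masses on the two sides add up to $r$. By (b), both partners can lie in $A$ only when $w$ equals the mass on the right, and such points form a null set. We therefore have a pairing, with

$$j-\tfrac32\le Q\le j-1\le0.45M,\qquad E\le\beta M+D+2-\zeta\le0.646M+0.37.$$

Next consider an unpaired left point of weight $w\in(\Lambda,r]$, at height $v$ in column $-k$. If it lies in $A$, then by (1) so do all points below the heights $v^{i/k}$ in the columns $-i$, $1\le i\le k$. These points have area at least $w$, by (2) and (3) applied to that truncated geometric sequence. At most $\Lambda$ of this area lies in $B$. Let $I$ relate the given point to the rest.

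Integrating $w-\Lambda$ over the unpaired left points of weight above $\Lambda$, we obtain

$$J\ge\frac{\zeta R^2}2-\int_{\Gamma_1}(R-w).$$

By (a), $\int_{\Gamma_1}w\ge\int_0^\infty(Q-\zeta x)_+\,dx=Q^2/(2\zeta)$. Hence

$$J\ge\frac{(\zeta R-Q)^2}{2\zeta}\ge0.118M^2.$$

We may again assume $W>2L$. Then (4) follows from

$$E(W-2L)\le(0.646M+0.37)(0.402M-0.6)<0.260M^2,$$

$$L(R+J/W)\ge0.347\,(0.653+0.118/1.096)\,M^2>0.263M^2.$$

*Case 4: $u<0.6$.*

We use the notation of Lemma 3. Put

$$L=j\psi+(1+t)/2,\qquad R=M-L.$$

We have $L\le S$, by (5) if $t<1$ and directly if $t=1$. Let $B$ have heights $(L/S)z^k$ in columns $0,\ldots,j$.

Let $C$ consist of $T(R)$ on the left, columns $0,\ldots,j-1$ with height $1$, column $j$ with height $t$, and a right tail. With $x$ measured from the outer edge of column $j$, the tail is

$$\left\{(x,tv):\ 0<v<1,\ 0<x\le\min\left(K_{R/t}(v),\,(j/u)\log(1/v)\right)\right\}.$$

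The masses of $f$ to the left of $0$ and to the right of $j$ add up to at most $R$. So $A\subset C$, by (1) and by (b), the latter applied also to $(f_{j+k}/t)_{k\ge0}$. The tail has area at most $\tau(R,tj/u)+t/2$.

On the tail define $w$ by $x=K_{w/t}(v)$. The area element is again that of (a). Pair each tail point having $w>0$ with the left point $(R-w,v)$. As in Case 3, (b) shows that this is a pairing. The unpaired part of the tail has area at most $t/2$. Since $W$ equals $\beta R+js+t/2$ plus the area of the tail,

$$E\le H(R),\qquad W\le H(R)+\tau(R,tj/u),\qquad\text{where }H(x)=\beta x+js+t.$$

With $J=0$, condition (4) reads $W\le L(2+R/E)$. It thus suffices to prove $\Phi(R)\le L$, where

$$\Phi(x)=\frac{H(x)+\tau(x,tj/u)}{2+x/H(x)}.$$

The function $\Phi$ is nondecreasing on $[0,\infty)$. Indeed, its logarithmic derivative is at least

$$\frac\beta{H+\zeta x}-\frac{H-\beta x}{H(2H+x)}=\frac{(2\beta-1)H^2-(1-\beta)Hx+\beta\zeta x^2}{(H+\zeta x)H(2H+x)},$$

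and the numerator is a positive definite form.

Let $N=\max(j/a,R/R_0)$. We claim that

$$L\ge L_0N+10t/11.\tag{7}$$

This is clear if $N=j/a$. Otherwise, $M\le(j+1/2)/a$ gives $R\le R_0j/a+10/9-(1+t)/2$. As $L_0/R_0\le9/11$,

$$L_0N\le j\psi+\frac9{11}\left(\frac{10}9-\frac{1+t}2\right)=L-\frac{10t}{11}.$$

Since $R\le R_0N$ and $j\le aN$,

$$\Phi(R)\le\Phi(R_0N)\le\frac{(E_0+\tau_0)N+t}{2+R_0N/(E_0N+t)}.$$

By (7), the last expression is at most $L$ if

$$(E_0N+t)(F_0N-9t/11)\le(L_0N+10t/11)R_0N.$$

For the terms in $N^2$ this is Lemma 3. That lemma and $E_0>0.35$ also give $F_0<0.72$. The coefficient of $tN$ is therefore below $0.44$ on the left, and it is at least $0.5$ on the right. The term in $t^2$ is negative. This proves (4) in the last case. ∎

**Corollary:**

*For a log-concave density $f$ with given mode $m$ and maximum $f(m)$, three further evaluations suffice.*

**Proof of the Corollary:**

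Rescale so that $m=0$ and $f(0)=1$. Delete the term $1/2$ from $K_r$. All weights are then positive, the area element in (a) is unchanged, and (b) follows by integrating the chord of $\log f$. The bound of Lemma 1 becomes $e^{-x/b}$ on $(0,b)$, with area $\gamma b$. To see this, apply the lemma on a grid of step $x/n$ and let $n\to\infty$.

Use the same constructions with $M=1$, $j=a$, $S=a(1-t)/u$ and $D=at/u$, where columns $0$ and $j$ now have width zero. Case 1 is not needed.

* Case 2 gives $W-L\le0.53$ and $L\ge0.42$.
* Case 3, with $r=1$ and $\Lambda=L=0.347$, gives $Q=a$, $W\le1.096$, $E\le0.646$ and $J\ge0.118$.
* Case 4, with $L=L_0$, gives $E=E_0$ and $W=E_0+\tau_0$, so Lemma 3 applies directly.

In each case (4) holds. ∎

## 6. Monotone Distributions

**Theorem 3:**

*If $\sum_{k<m}p_k$ is given along with $m$ and $p_m$, two evaluations suffice for every discrete log-concave distribution. This covers the monotone log-concave distributions on $[m,\infty)$. For any fixed $p_m\le1/264$, no generator limited to one evaluation is exact for all these monotone distributions.*

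**Proof of Theorem 3:**

The masses $r_-$ and $r_+$ of $f$ on the two sides are known, and their sum is $r=M-1$. Form $C$ from column $0$ and the sets $T(r_\pm)$. Form $B$ from column $0$ and the histograms of $l(r_\pm)$. Then

$$W=\beta r+1,\qquad L\ge\max(1,\,1+\gamma r-2/e).$$

Treating $r\le1$ and $r>1$ separately, we get $W\le2L$, and Lemma 2 applies.

For the converse, let $r\ge263$ and fix an integer $n>r+2$. Let $\Omega$ be the set of one-sided sequences of mass $r$ with support $\{0,\ldots,n\}$ and

$$1>f_1>f_2/f_1>\cdots>f_n/f_{n-1}>0.$$

Without the mass condition, the vectors $(-\log f_k)_{k=1}^n$ form an open convex cone. Each ray of this cone contains exactly one point of mass $r$, which depends continuously on the ray. Hence $\Omega$ is connected, and the range $I_k$ of $f_k$ over $\Omega$ is an open interval.

Suppose that an exact generator makes at most one evaluation, at $k$ with probability $\mu_k$. Let $q_k(x,i)$ be $M\mu_k$ times the probability of returning $i$ after seeing $f_k=x$. For $x\in I_k$, exactness forces $q_k(x,i)=0$ unless $0\le i\le n$. Runs without an evaluation in $\{1,\ldots,n\}$ contribute a constant $c_i$, so

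$$c_i+\sum_{k=1}^nq_k(f_k,i)=f_i,\qquad f\in\Omega.$$

Fix $f$ and $i$, and put

$$\chi_k(\varepsilon)=q_k(f_k+\varepsilon,i)-q_k(f_k,i)-\varepsilon\mathbf 1_{k=i}.$$

Then $\sum_k\chi_k(\varepsilon_k)=0$ for all small $\varepsilon_k$ with sum zero. Varying two coordinates shows that the $\chi_k$ coincide and are odd near $0$. Varying three shows that they are additive there. Being bounded, they equal $-\lambda_i\varepsilon$ for some $\lambda_i$.

The number $\lambda_i$ is locally constant in $f$, and hence constant on $\Omega$. Thus

$$q_k(x,i)-q_k(x',i)=(x-x')(\mathbf 1_{k=i}-\lambda_i),\qquad x,x'\in I_k.$$

Summing over all $i$ gives $\sum_i\lambda_i=1$, so $\sigma:=\sum_i(\lambda_i)_+\ge1$. Summing only over those $i\ne k$ with $\lambda_i>0$ gives

$$|I_k|\left(\sigma-(\lambda_k)_+\right)\le M\mu_k.$$

Since $|I_k|\le1$ and $\sum_k\mu_k\le1$, it follows that

$$\sum_{k=1}^n|I_k|\le M/\sigma+1\le r+2.\tag{8}$$

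The closure of $\Omega$ contains every one-sided sequence of mass $r$ supported in $\{0,\ldots,n\}$. If the sequence has a term in $(0,1)$, perturb its ratios to make them strictly decreasing in $(0,1)$, and restore the mass by raising all terms to a power that tends to one. A sequence of zeros and ones is a limit of sequences $(1,\ldots,1,1-\varepsilon,\varepsilon,0,\ldots)$.

The extremal sequences of Theorem 1 now give $\sup I_k=h_k$, and $\inf I_k=0$ for $k>\lceil r\rceil$. They also give $\inf I_k\le z_n^k$, where $z_n+\cdots+z_n^n=r$. As $n\to\infty$, $z_n$ tends to $\theta=r/(1+r)$. By (8),

$$r+2\ge\sum_{k\ge1}h_k-r\left(1-\theta^{\lceil r\rceil}\right)\ge\zeta r-1-r+\frac{r-1}e,$$

where we used $\theta^r\ge1/e$ and $r\theta\ge r-1$. Therefore

$$r\le\frac{3+1/e}{\zeta-2+1/e}<263,$$

a contradiction. ∎
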